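\documentclass[pre,onecolumn,amsmath,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\per}{\operatorname{per}}
\newcommand{\one}{\mathbf{1}}
\parskip=\medskipamount

\begin{document}

\title{Which pairwise dynamics can be solved exactly on trees:\\ a complexity dichotomy for dynamic message passing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dynamic message passing gives the marginals of pairwise unidirectional models on trees in polynomial time, and unidirectionality has been proposed as the property that makes this possible. We find the exact boundary. We consider all finite-state, continuous-time models in which a node changes state spontaneously or by contact with one neighbor. Initial states are independent, and rates may vary over the tree but not in time. For each such model, computing marginals to a prescribed number of digits either takes polynomial time on all trees or is \#P-hard, and an explicit condition on the list of reactions decides which. The solvable class strictly contains the unidirectional models, while the SIS and SIRS models are hard even on trees of bounded degree. For two states we also classify every fixed choice of uniform rational rates. The unidirectional and the linear (voter-type) models are solvable. All others, including the contact process with any positive rational rates, are \#P-hard on trees of depth two. For the discrete-time SIS model with nonuniform parameters, a cost exponential in the duration is necessary under the counting exponential time hypothesis.
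\end{abstract}
\maketitle

\section{Introduction}

Static models on trees are solved by belief propagation, whatever their interactions. Stochastic dynamics behave differently. The cavity equations remain exact when the variables are time trajectories \cite{Neri,Kanoria}, but the number of trajectories is exponential in the duration. Tractable exact equations are known for the zero-temperature random field Ising model \cite{Ohta}, for the susceptible-infected-recovered (SIR) model and its relatives \cite{Karrer,Sharkey,Cocomello}, and for threshold cascades \cite{Altarelli}. Lokhov, M\'ezard and Zdeborov\'a \cite{LMZ} gave a common derivation of such dynamic message-passing (DMP) equations for models in which a node never returns to an earlier state. They singled out this unidirectionality as the source of solvability.

Their derivation shows that unidirectionality is sufficient, and leaves open how far it is necessary. Recurrent models, such as the susceptible-infected-susceptible (SIS) model, are treated by approximate closures \cite{Shrestha,Mann} or by matrix product truncations \cite{Barthel,Crotti}. The hardness results that we know of for epidemics \cite{Shapiro,Rosenkrantz}, bootstrap percolation \cite{Ascone} and continuous-time Bayesian networks \cite{Sturlaugson} use networks with loops. Loops already make the SIR model hard, so these results do not separate recurrent from unidirectional dynamics. Rates that depend freely on time could encode a network with loops in space-time (compare \cite{Provan}). We are interested in trees with time-independent rates, where neither device is available.

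In this paper we classify all finite-state pairwise models in that setting. Two patterns in the list of reactions, a \emph{driven cycle} and a \emph{timed echo}, each make the marginals \#P-hard when the rates are part of the input. A model with neither pattern is solved in polynomial time by DMP equations. The mechanism is more general than unidirectionality: messages depend on how many steps of each kind a node takes, and not on their order. For two states we also settle the case of fixed uniform rates, where the tree and the initial probabilities are all that can be chosen. Exact solution means here that the cost is polynomial in the number of digits requested. Our results do not limit Monte Carlo or other approximations of moderate accuracy.

The paper is organized as follows. Section~\ref{sec:models} defines the models and states the classification. Section~\ref{sec:easy} gives the DMP equations for the solvable models. Section~\ref{sec:hard} treats the hard models, and Sec.~\ref{sec:two} the two-state models with uniform rates. The longer derivations are in the appendices.

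\section{Pairwise models and their classification}
\label{sec:models}

A \emph{model} is a set of $K$ states and a finite list of reactions of the two kinds used for the pairwise models of \cite{LMZ}:
\begin{equation}
a(i)\to b(i),\qquad a(i)+c(j)\to b(i)+c(j),\qquad a\neq b.
\end{equation}
Here $i$ and $j$ are neighbors. The first kind is \emph{spontaneous}. The second is \emph{induced}, and is written $a\xrightarrow{c}b$. We call $a$ the \emph{source} of the reaction and $c$ its \emph{catalyst}.

The model is fixed. An \emph{instance} consists of a tree with $N$ nodes, independent initial states with rational probabilities, and rational rates in $[0,1]$. There is one rate for each spontaneous reaction at each node, and one for each induced reaction on each directed edge. Given also a node $o$, a state $a$, a rational time $t$ and an integer $B$ in unary, the task is to compute the marginal $P^o_a(t)$ within $2^{-B}$. The model is \emph{solvable} if this can be done in time polynomial in the input length and in $t$. It is \emph{hard} if the task is \#P-hard under polynomial-time Turing reductions, already for $t\le1$. No model is both, unless all of \#P is computable in polynomial time.

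The \emph{transition graph} has an arc, called a transition, from $a$ to $b$ whenever some reaction takes $a$ to $b$. We write $a\leadsto b$ if $b$ can be reached from $a$ in zero or more transitions. A state is \emph{isolated} if no transition enters or leaves it. A \emph{class} is a strongly connected component, and it is \emph{cyclic} if it has at least two states. Unidirectional models are those without cyclic classes. A cyclic class is \emph{passive} if it has exactly two states, neither is a catalyst, and no transition leaves the class. The two patterns are the following.

\begin{itemize}
\item A \emph{driven cycle} is a reaction $a\xrightarrow{c}b$ such that $a$ lies in a non-passive cyclic class and $c$ is not isolated.
\item An \emph{echo} is a pair of reactions $a\xrightarrow{c}b$ and $e\xrightarrow{d}f$ such that $c$ lies in a cyclic class, $c\leadsto e$ and $a\leadsto d$. It is \emph{timed} if (i) some transition enters $a$, or (ii) $d\neq a$ and at least two states other than $a$ can be reached from $a$.
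\end{itemize}

In an echo, a node influences a neighbor while it is cycling, and may later be influenced by that neighbor in return.

\begin{theorem}\label{thm:main}
A model with a driven cycle or a timed echo is hard. Every other model is solvable.
\end{theorem}

In particular, a model with a strongly connected transition graph is hard as soon as it has one induced reaction. To see how fine the boundary is, take the reactions $S\xrightarrow{I}I$, $I\to D$, $D\to I$ and $I\to R$, which describe an infection with a dormant phase. This model is solvable, in line with the results of \cite{Karrer} on general infectious periods. Now add a state $R'$ and a second induced reaction. With $R\xrightarrow{S}R'$ the model remains solvable. With $R\xrightarrow{I}R'$ it is hard.

\section{Solvable models}
\label{sec:easy}

We first use parallel discrete-time dynamics, as in \cite{LMZ}. Each rate is replaced by the success probability of a coin, tossed independently at every step. A reaction \emph{fires} at $i$ if $i$ is in its source state and its coin succeeds. For an induced reaction, this must be the coin of an edge $j\to i$ with $j$ in the catalyst state, and we then say that $j$ fires it. Each node performs the first reaction that fires, in a fixed order of the list.

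Let $\mathcal R_a$ be the set of reactions with source $a$. A \emph{letter} carries a source state, a target state, a set $J$ of reactions and a sign. For each $a$ there is one letter $(a,a,\mathcal R_a,+)$. For each $r\in\mathcal R_a$, with target $b$, there are two letters,
\begin{equation}
(a,b,\{r'\in\mathcal R_a:r'<r\},+),\qquad (a,b,\{r'\in\mathcal R_a:r'\le r\},-).
\end{equation}
The indicator of a step from $a$ to $a'$ is then the signed sum, over the letters from $a$ to $a'$, of the indicator that no reaction of $J$ fires. A \emph{word} $w=w_0\cdots w_{t-1}$ is a sequence of letters that follows a trajectory $x_0,\dots,x_t$. We write $J_s$ for the set carried by $w_s$.

Root the tree at $o$, and let $k$ be a child of $i$. Force $i$ to follow the trajectory of $w$, and let $\theta^{k\to i}(w)$ be the probability that at no step $s$ does $k$ fire a reaction of $J_s$ at $i$. For every model,
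\begin{equation}\label{eq:words}
\theta^{i\to j}(w')=\sum_{w}P^i_{x_0}(0)\prod_{s=0}^{t-1}W_{ij}(w_s,w'_s)\prod_{k\in\partial i\setminus j}\theta^{k\to i}(w).
\end{equation}
The factor $W_{ij}(w_s,w'_s)$ is the sign of $w_s$ times the probability, given the states $x_s$ of $i$ and $x'_s$ of $j$, of the following event: no spontaneous reaction of $J_s$ fires at $i$, node $j$ fires no reaction of $J_s$ at $i$, and node $i$ fires no reaction of $J'_s$ at $j$. The marginal $P^o_a(t)$ is the same sum without a parent, restricted to $x_t=a$.

\begin{property}\label{prop:count}
If the model has no driven cycle, no timed echo and no passive class, then $\theta^{k\to i}(w)$ depends only on the vector $\mathbf n(w)$ that counts the occurrences of each letter in $w$.
\end{property}

There are only $t^{O(1)}$ count vectors. Equation~\eqref{eq:words} thus reduces to the DMP equations
\begin{equation}\label{eq:dmp}
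\theta^{i\to j}(\mathbf n')=\sum_{\mathbf n}T_{ij}(\mathbf n,\mathbf n')\prod_{k\in\partial i\setminus j}\theta^{k\to i}(\mathbf n).
\end{equation}
To define the kernel, choose one word $w'$ with counts $\mathbf n'$, and sum $P^i_{x_0}(0)\prod_sW_{ij}(w_s,w'_s)$ over the words $w$ with counts $\mathbf n$. A transfer matrix that tracks the current state and the counts so far evaluates this sum, and also supplies the words $w'$. A marginal therefore costs $Nt^{O(1)}$ arithmetic operations, for any degrees. Appendix~\ref{app:easy} proves Eq.~\eqref{eq:words} and Property~\ref{prop:count}, passes to continuous time, and removes the passive classes. This gives the solvable half of Theorem~\ref{thm:main}.

For unidirectional models, the counts encode the flipping times used in \cite{LMZ}. Flipping times were used earlier for dynamic Bayesian networks by \v{S}ingliar and Dash \cite{Singliar}. They also allow a recurrent variable whose neighbors are all unidirectional, at a cost exponential in its degree.

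\section{Hard models}
\label{sec:hard}

All our reductions start from the permanent, which is \#P-hard for matrices with entries 0 and 1 \cite{Valiant1}. Let $L$ be the generator of an instance, with distributions written as row vectors. For row vectors $\ell_i$ on the states of the nodes and a rational-valued function $\phi$ of the state of $o$, define the \emph{moments}
\begin{equation}
\mathcal M_k=\bra{\ell}L^k\ket{\phi},\qquad \bra\ell=\ell_1\otimes\dots\otimes\ell_N .
\end{equation}
Two lemmas, proved in Appendix~\ref{app:moments}, describe what an oracle for the marginals can compute. The first uses polynomial interpolation, in the manner of \cite{Valiant2}. Matrix norms are maximal absolute row sums.

\begin{lemma}\label{lem:signs}
With an oracle for the marginals, $\mathcal M_k$ can be computed exactly in time polynomial in the input length and $k$. The rates may be any rational numbers, of either sign, and the $\ell_i$ may have any complex rational entries. If the oracle accepts only fixed uniform rates, the conclusion holds for those rates.
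\end{lemma}

\begin{lemma}\label{lem:fast}
Let $L_1$ be the generator of an instance which, from every configuration, reaches an absorbing configuration in expected time at most $T_0$. Let $\Pi=\lim_{s\to\infty}e^{sL_1}$, and let $L_0$ be a generator with signed rational rates on the same tree. With an oracle for the marginals, $\bra\ell(\Pi L_0\Pi)^k\ket\phi$ can be computed within $2^{-B}$ in time polynomial in the input length, $k$, $B$ and $T_0$.
\end{lemma}

Lemma~\ref{lem:fast} lets us make the reactions of $L_1$ instantaneous. When the resulting rates are known rational numbers, rounding gives the moments exactly.

In the constructions below, all rates that are not mentioned are zero. Any transition can be given any constant rate at a node. If the transition is induced, we attach a \emph{helper}, which is a neighbor frozen in the catalyst state.

\subsection{SIS model in discrete time}

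The SIS model has the reactions $S\xrightarrow{I}I$ and $I\to S$. Equation~\eqref{eq:words} solves it in $2^{O(t)}N$ operations. A short argument shows that the exponential is needed.

\begin{theorem}\label{thm:eth}
The permanent of an $n\times n$ matrix with entries in $\{-1,0,1\}$ can be computed in polynomial time from exact marginals at time $t=n$ of the discrete-time SIS model, with nonuniform parameters, on a tree with $n^2+1$ nodes. Under the counting exponential time hypothesis, these marginals cannot be computed in time $2^{o(t)}$ times a polynomial in the input length.
\end{theorem}

\begin{proof}
The root has $n$ children, each with $n-1$ frozen leaves. An infected leaf infects its parent with probability $1/2$. A child never recovers, and when infected it infects the root with probability $\lambda$. The root recovers with probability one. The interpolation in the proof of Lemma~\ref{lem:signs} allows arbitrary initial vectors. We give the root and each child the vector $\bra I-\bra S$.

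Let $\sigma_j(s)$ indicate that child $j$ is infected, and put $q_s=1-\prod_j(1-\lambda\sigma_j(s))$. Given the trajectories of the children, the infection probability of the root obeys $p_{s+1}=(1-p_s)q_s$. Its signed marginal at time $n$ is therefore $(-1)^n\langle\prod_{s<n}q_s\rangle$. The coefficient of $\lambda^n$, which we find by interpolation, is $(-1)^n\langle\prod_{s<n}\sum_j\sigma_j(s)\rangle$.

The branches are independent and each has total mass zero. Only terms that contain every $j$ survive, so this coefficient is $(-1)^n\per A$ with
\begin{equation}
A_{js}=\langle\sigma_j(s)\rangle=\prod_{l\ \text{leaf of}\ j}\big[\ell_l(S)+\ell_l(I)\,2^{-s}\big],\qquad 0\le s<n.
\end{equation}
The right side can be any polynomial of degree less than $n$ in $2^{-s}$, so $A$ is arbitrary. The complex linear factors can be computed to polynomially many bits in polynomial time \cite{Pan}, which is enough to round the result. The last assertion follows because, under the stated hypothesis, such permanents cannot be computed in time $2^{o(n)}$ \cite{Dell}.
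\end{proof}

\subsection{Driven cycles and timed echoes}
\label{sec:resonance}

A general model need not allow a signal to pass through two generations of the tree, so we use a star. Its center moves around a cycle of the transition graph, and each leaf makes one relevant jump. The leaves perturb the center, and the perturbations cancel for certain sets of leaves. A pole of the Laplace transform of a marginal counts these cancellations.

Let $G$ and $V$ be fixed rational square matrices, with $V$ of rank one. The determinant of $z-G+\lambda V$ is affine in $\lambda$, and we write it as
\begin{equation}
\det(z-G+\lambda V)=Q(z)\,[h(z)+\lambda].
\end{equation}
Call $(G,V,z_0)$ \emph{resonant} if $z_0$ is rational, $h(z_0)=0$, and $Q$, $h'$ and $h'''$ are nonzero at $z_0$. Then $z_0$ is a simple eigenvalue of $G$. Let $\bra\pi$ and $\ket v$ be its eigenvectors, with $\langle\pi|v\rangle=1$.

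Let $A$ be an $n\times n$ matrix of zeros and ones, indexed from $0$ to $n-1$, with $n'\ge n$ ones. We encode it by the following leaves, each with a number $\lambda_j$ and a label $y_j$. The encoding is in the spirit of the reductions to 3-partition in \cite{GJ}.
\begin{center}
\begin{tabular}{l|l}
for each & leaves $(\lambda_j,y_j)$\\ \hline
row $p$ & $(1,p)$ and $(100,-p)$\\
column $q$ & $(10,nq)$ and $(1000,-nq)$\\
entry $A_{pq}=1$ & $(-11,-p-nq)$ and $(-1100,p+nq)$\\
index $1,\dots,n'-n$ & $(1111,0)$
\end{tabular}
\end{center}
There are $M=3m$ leaves, where $m=n+n'$. For a small $\delta>0$, put $\mu_j=\delta(n^2\lambda_j+y_j)$, which is nonzero. We write $\lambda(S)$ and $\mu(S)$ for sums over a set $S$ of leaves. Both vanish for the set $S_0$ of all leaves. Define
\begin{equation}\label{eq:F}
R_S(z)=[z-G+\lambda(S)V+\mu(S)]^{-1},\qquad
F(z)=\sum_{k=0}^{M}\ \sum_{S_0\supset S_1\supset\dots\supset S_k}\bra\alpha R_{S_0}R_{S_1}\cdots R_{S_k}\ket{\chi_{S_k}(z)},
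\end{equation}
where each step of a chain removes one leaf.

\begin{lemma}\label{lem:pole}
Let $(G,V,z_0)$ be resonant, let $\bra\alpha$ be a row vector, and let the vectors $\ket{\chi_S(z)}$ be rational in $z$ and regular at $z_0$. If $Mn^2\delta$ is smaller than a constant, then
\begin{equation}\label{eq:pole}
\lim_{z\to z_0}(z-z_0)^{m+1}F(z)=\langle\alpha|v\rangle\,\langle\pi|\chi_\emptyset(z_0)\rangle\;m!\,(n'-n)!\left[\frac{h'''(z_0)}{h'(z_0)}\right]^m\per A\;\big[1+O(Mn^2\delta)\big].
\end{equation}
The constants depend only on $(G,V,z_0)$.
\end{lemma}

The lemma is proved in Appendix~\ref{app:pole}. For every driven cycle and every timed echo, Appendix~\ref{app:stars} constructs a star, with helpers and possibly instantaneous transitions, such that:
\begin{itemize}
\item the Laplace transform $\sum_k\mathcal M_kz^{-k-1}$ of a signed marginal has the form \eqref{eq:F} for a resonant triple, up to a known shift of $z$;
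\item the prefactor $\langle\alpha|v\rangle\langle\pi|\chi_\emptyset(z_0)\rangle$ is known and nonzero;
\item the $\chi_S$ are regular at $z_0$ and have a known common denominator of polynomial degree.
\end{itemize}
The pairs $(\lambda(S),\mu(S)/\delta)$ are integer points of a box of polynomial size. Hence $F$ also has a known denominator of polynomial degree, and polynomially many moments determine $F$ exactly. Lemmas~\ref{lem:signs} and~\ref{lem:fast} supply these moments. Taking $\delta$ to be a small constant divided by $Mn^2n!$, we obtain $\per A$ from Eq.~\eqref{eq:pole} by rounding. This gives the hard half of Theorem~\ref{thm:main}.

\subsection{Trees of bounded degree}

For the usual models with reinfection, the large degree of the center is inessential.

\begin{theorem}\label{thm:degree}
Suppose that a model has a reaction $a\xrightarrow{c}b$ with $c\ne a$, and that a simple cycle $\Gamma$ of the transition graph contains both the transition $a\to b$ and the state $c$. Then the model is hard on trees of maximum degree at most $K+2$. This covers the SIS and SIRS models. For the SIS model, degree three suffices.
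\end{theorem}

\begin{proof}
The reaction is a driven cycle, so we start from the star of Appendix~\ref{app:driven}. Replace the edges between the center and the $M$ leaves by a complete binary tree of $O(M)$ \emph{relays}, all initially in state $a$. The top relay is joined to the center. Each leaf is joined to its own bottom relay, and acts on it through $a\xrightarrow{c}b$ instead of acting on the center. This defines $L_0$.

In $L_1$, every relay performs the transitions of $\Gamma$ other than $a\to b$ at rate one. It also acts on its parent through $a\xrightarrow{c}b$ at rate one. Once all relays below a given relay rest in $a$, that relay reaches $a$ in expected time at most $K$ and stays there. So Lemma~\ref{lem:fast} applies with $T_0=O(M)$.

In the dynamics $\Pi L_0\Pi$, exciting a bottom relay has only one lasting effect. If the center is in $a$, it moves to $b$ with a probability $\vartheta>0$ that is the same for all leaves. This probability involves a path of $O(\log M)$ relays, so it is found from a rational linear system of polynomial size. Dividing the rates from the leaves by $\vartheta$ recovers the dynamics of the star exactly.

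A relay has at most three neighbors besides at most $K-1$ helpers. The center has at most two neighbors besides at most $K$ helpers. In the SIS model the relays need no helper and the center needs one.
\end{proof}

\section{Models with $K=2$ states and uniform rates}
\label{sec:two}

The hardness in Theorem~\ref{thm:main} is a worst case over the rates, so particular rates could still be solvable. For two states we can list all the uniform ones. Fix six nonnegative rational numbers. A node with $n_0$ neighbors in state 0 and $n_1$ neighbors in state 1 flips at the rates
\begin{equation}\label{eq:two}
0\to1:\quad \alpha+\alpha_0n_0+\alpha_1n_1,\qquad\qquad 1\to0:\quad \beta+\beta_0n_0+\beta_1n_1 .
\end{equation}
An instance now consists only of the tree and the initial probabilities. Put $\Delta=\alpha_1+\beta_1-\alpha_0-\beta_0$.

\begin{theorem}\label{thm:two}
The dynamics \eqref{eq:two} is solvable if $\alpha=\alpha_0=\alpha_1=0$, or if $\beta=\beta_0=\beta_1=0$, or if $\Delta=0$. For every other choice of the six rates it is hard, even on trees of depth two.
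\end{theorem}

The first two cases are the continuous-time form of the generalized SI model of \cite{LMZ}, and are covered by Theorem~\ref{thm:main}. For a node of degree $d_i$ in state $\sigma_i\in\{0,1\}$,
\begin{equation}\label{eq:Lsigma}
L\sigma_i=\alpha+\alpha_0d_i-[\alpha+\beta+(\alpha_0+\beta_0)d_i]\,\sigma_i+(\alpha_1-\alpha_0-\Delta\sigma_i)\sum_{j\in\partial i}\sigma_j .
\end{equation}
When $\Delta=0$ the marginals obey $N$ closed linear equations, as is familiar for the noisy voter model, and their Taylor series can be summed in polynomial time. The hardness of all other cases is proved in Appendix~\ref{app:two}. These include the contact process, where only $\alpha_1$ and $\beta$ are positive, and the biased voter model, where only $\alpha_1$ and $\beta_0$ are positive and $\alpha_1\neq\beta_0$.

\section{Conclusion}

For finite-state pairwise models with arbitrary time-independent rates, exact solvability on trees can be read off the list of reactions. The hypothesis of \cite{LMZ} is correct for two states with uniform rates, apart from the linear models. With more states it needs a refinement: cycles are harmless as long as they give neither a driven cycle nor a timed echo. For the SIS model, no exact scheme of polynomial cost exists even on trees, unless \#P is tractable.

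We have not classified uniform rates for $K\ge3$, or all models on trees of bounded degree. Rules that are not pairwise, such as Glauber dynamics, also lie outside our setting. For the hard models, it remains to understand which accuracy the approximations of \cite{Barthel,Crotti} can reach at polynomial cost.

\appendix

\section{Derivation of the DMP equations for the solvable models}
\label{app:easy}

\emph{The recursion.} Fix all coins and initial states. By induction on time, node $i$ follows a trajectory $x$ if and only if it starts in $x_0$ and its update rule reproduces $x$ when the subtrees of its children are driven by $x$. Expand the indicator of each step into letters. The driven subtrees, the edge $ij$ and the spontaneous reactions of $i$ use independent randomness. Taking expectations gives Eq.~\eqref{eq:words}.

\emph{Proof of Property~\ref{prop:count}.} A word cannot return to a class that it has left. Its counts therefore determine the order of the letters that change class, and the number of letters between them. A class with one state has only one internal letter. So two words with equal counts differ only by permutations within blocks, each block consisting of the internal letters of one cyclic class.

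The definition of $\theta^{k\to i}$ makes sense for any sequence of letters, with $i$ placed at each step in the source state of the letter. We may therefore permute one block at a time. Let the block occupy the steps $s_0\le s<s_1$, and let $C$ be its class.

If $k$ starts in an isolated state, it stays there. The probability in question is then a product over the letters, which the permutation does not change. Otherwise $k$ never visits an isolated state. Since $C$ is not passive and there is no driven cycle, $k$ cannot fire at $i$ during the block.

Condition on everything before step $s_0$, and let $a$ be the state of $k$ at time $s_0$. Let $\mathcal D$ be the set of catalysts of reactions whose source can be reached from $C$. The remaining constraints involve the trajectory of $k$ only through its \emph{record}: the times $s\ge s_1$ at which it is in $\mathcal D$, together with its states at those times. We show that the permutation preserves the law of the record.

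Call a state \emph{exposed} if $\mathcal D$ can be reached from it and it is the source of a reaction with catalyst in $C$. An exposed state gives an echo for each state of $\mathcal D$ that it reaches. None of these echoes is timed, so no transition enters an exposed state.

Suppose that $a$ is not exposed. Then $k$ is never in an exposed state afterwards. Run the two evolutions with the same coins. They can first differ only after a step at which $k$ is in the source of a reaction with catalyst in $C$. That state is not exposed, so $k$ never visits $\mathcal D$ again in either evolution. The two records coincide.

Suppose that $a$ is exposed, and let $\tau$ be the first time after $s_0$ at which $k$ is not in $a$. Since condition (ii) fails, either $a$ is the only state of $\mathcal D$ reachable from $a$, or just one state other than $a$ is reachable. In both cases the record is a function of $\max(\tau,s_1)$. For $s\ge s_1$, the probability that $\tau>s$ has two factors. The first is the probability that $i$ fires nothing at $k$ in steps $s_0,\dots,s-1$. It is a product over these steps, and is unchanged by the permutation. The second is the probability that nothing else fires at $k$ while $k$ is held in $a$, which does not involve the word. This proves Property~\ref{prop:count}.

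\emph{Continuous time.} Equations~\eqref{eq:words} and~\eqref{eq:dmp} are polynomial identities in the coin probabilities, so they also hold for signed values. All intermediate quantities are sums of at most $2^{O(Nt)}$ products of $O(Nt)$ input numbers, so they have polynomial bit length. Give each coin the probability $\epsilon$ times its rate. The one-step matrix is then $U=1+\epsilon L+O(\epsilon^2)$, and
\begin{equation}\label{eq:disc}
\mathcal M_k=\text{the coefficient of }\epsilon^k\text{ in }\bra\ell(U-1)^k\ket\phi .
\end{equation}
We obtain it from the discrete-time marginals at times $0,\dots,k$ by interpolation in $\epsilon$. Since $\|L\|=O(N)$, the first $O(Nt+B)$ terms of $\sum_k\mathcal M_kt^k/k!$ give the marginal within $2^{-B}$.

\emph{Passive classes.} Replace a passive class $\{a,b\}$ by three states $u,v,z$. Replace each reaction with target $a$ or $b$ by a signed combination of reactions, with the same rate and the same catalyst, if any. For $g\notin\{a,b\}$ the rules are
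\begin{align*}
(b\to a)&\mapsto(u\to v)-(u\to z)+(v\to z), & (a\to b)&\mapsto(v\to z),\\
(g\to a)&\mapsto(g\to u)+(g\to v)-(g\to z), & (g\to b)&\mapsto(g\to u).
\end{align*}
Consider the linear map $\bra b\mapsto\bra u$, $\bra a\mapsto\bra u+\bra v-\bra z$ that fixes the other states. It preserves total mass, and it intertwines the generator of each reaction with that of its replacement. It also intertwines the projections onto catalyst states, because $a$ and $b$ are not catalysts. It therefore carries the old dynamics to the new one, with $P_a=P_v$ and $P_b=P_u-P_v$.

The new states lie on no cycle and reach no catalyst, so no driven cycle is created. Every echo of the new model comes from an echo of the old one. It is not timed, because a state that reaches one of $u,v,z$ previously reached both $a$ and $b$. After removing all passive classes in this way, we can apply Property~\ref{prop:count}. This completes the solvable half of Theorem~\ref{thm:main}.

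Equation~\eqref{eq:disc} also reduces continuous time to discrete time for every model. For models without passive classes, the same classification therefore holds for exact marginals of the discrete-time dynamics, with $t$ in unary.

\section{From marginals to moments}
\label{app:moments}

\emph{Proof of Lemma~\ref{lem:signs}.} For a genuine instance, $P(z)=\bra\ell e^{zL}\ket\phi$ is entire. Suppose that $|\phi|\le1$. The Lagrange interpolant of $P$ at $r$ equally spaced times in $[0,1]$ approximates $P$ on the unit disc within $(2\|L\|)^re^{\|L\|}/r!$. It amplifies errors in the data by at most $r(2r)^r$. By Cauchy's estimate, polynomially large $r$ and $B$ give $\mathcal M_k=P^{(k)}(0)$ to polynomially many bits. The product of the denominators in the input, raised to the power $N+k+1$, is a denominator of $\mathcal M_k$. Rounding therefore gives $\mathcal M_k$ exactly.

For general data, add $u$ to every rate. Replace each $\ell_i$ by $\operatorname{Re}\ell_i+u'\operatorname{Im}\ell_i+u(1,\dots,1)$. Then $\mathcal M_k$ is a polynomial of degree at most $N+k$ in $(u,u')$. It is homogeneous in the rates and in each $\ell_i$. For $u'\in[0,1]$ and large $u$, rescaling therefore turns the data into a genuine instance. We interpolate on a grid of such points and evaluate at $(u,u')=(0,\sqrt{-1})$. For fixed uniform rates, we shift only the $\ell_i$.

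\emph{Proof of Lemma~\ref{lem:fast}.} We may take $T_0\ge1$. By Markov's inequality, absorption occurs within time $2T_0$ with probability at least $1/2$. Hence $\|e^{TL_1}-\Pi\|\le\eta:=4\cdot2^{-T/(2T_0)}$. Put $L(u)=L_1+uL_0$ and
\begin{equation}
\Psi(u)=e^{TL(u)}L(u)e^{TL(u)}=\sum_j\Psi_ju^j .
\end{equation}
Let $\Lambda=2(1+T)(1+\|L_0\|+\|L_1\|)$. The matrices $e^{sL_1}$ are stochastic, so the Dyson expansion gives $\|\Psi_j\|\le\Lambda^{j+1}$. Since $L_1\Pi=\Pi L_1=0$, both $\Psi_0$ and $\Psi_1-\Pi L_0\Pi$ have norm $O(\Lambda^2\eta)$.

The coefficient of $u^k$ in $\Psi(u)^k$ is a sum of at most $4^k$ products. Each product other than $\Psi_1^k$ contains $\Psi_0$. The coefficient thus equals $(\Pi L_0\Pi)^k$ up to an error $\Lambda^{O(k)}\eta$, which is small enough for a polynomially large $T$.

Finally, $\Psi(u)^k=\sum_j(2kT)^jL(u)^{k+j}/j!$. The coefficient of $u^k$ in $L(u)^{k+j}$ has norm at most $2^{k+j}\|L_0\|^k\|L_1\|^j$, and $\|L_1\|=O(N)$. So polynomially many terms suffice. Each is obtained from Lemma~\ref{lem:signs} by interpolation in $u$.

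\section{Derivation of the pole formula}
\label{app:pole}

We prove Lemma~\ref{lem:pole}. Call $S$ \emph{balanced} if $\lambda(S)=\mu(S)=0$, or equivalently if the $\lambda_j$ and the labels both sum to zero over $S$. For such a set, $R_S$ has a simple pole at $z_0$ with residue $\ket v\bra\pi$. For any other set, $R_S$ is regular at $z_0$. Indeed, $\mu(S)=O(Mn^2\delta)$ is small and $\lambda(S)$ is an integer, so $Q(z_0+\mu(S))[h(z_0+\mu(S))+\lambda(S)]\ne0$.

No one or two of the $\lambda_j$ sum to zero. The only triples that do are
\[
(1,10,-11),\qquad(100,1000,-1100),\qquad(-11,-1100,1111).
\]
A triple of the first or second kind is balanced exactly when its row and column are those of its entry. A triple of the third kind is balanced exactly when its two entries coincide. In a partition of $S_0$ into balanced triples, the first and second kinds each select a perfect matching of $A$. The third kind pairs off the unused entries, which forces the two matchings to agree. The leaves with $\lambda_j=1111$ can be assigned freely. So there are $(n'-n)!\per A$ such partitions.

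The difference of two nested balanced sets is balanced. A chain in Eq.~\eqref{eq:F} therefore contains at most $m+1$ balanced sets, with equality exactly when it removes $m$ balanced triples one after another. Only these chains contribute to Eq.~\eqref{eq:pole}. The triples of a partition can be ordered in $m!$ ways. Between two residues, a triple contributes $\kappa+O(n^2\delta)$, where
\begin{equation}
\kappa=\sum_{\text{6 orders}}\bra\pi(z_0-G-\lambda_1V)^{-1}(z_0-G+\lambda_3V)^{-1}\ket v
\end{equation}
and $\lambda_1,\lambda_2,\lambda_3$ are listed in order of removal. It remains to show that $\kappa=h'''(z_0)/h'(z_0)$.

Put $R=(z-G)^{-1}$. As $V$ has rank one, $\operatorname{tr}RV=1/h$. Comparing residues gives $\bra\pi V\ket v=1/h'(z_0)$. The Sherman--Morrison formula reads
\begin{equation}
(z-G+\lambda V)^{-1}=X(z)+\frac{h^2}{h+\lambda}\,RVR,\qquad X=R-hRVR .
\end{equation}
For $\lambda\ne0$ the last term tends to $h'(z_0)\ket v\bra\pi/\lambda$ as $z\to z_0$, so $X$ is regular there. Substitute this into $\kappa$. The cross terms vanish because $\sum(1/\lambda_3-1/\lambda_1)=0$. The term without $X$ vanishes because $\sum1/(\lambda_1\lambda_3)$ is proportional to $\lambda_1+\lambda_2+\lambda_3=0$. Hence $\kappa=6\bra\pi X(z_0)^2\ket v$.

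Letting $\lambda\to\infty$ in the formula for the derivative of a resolvent gives $X'=-X^2$. Also
\begin{equation}
\bra\pi X(z)\ket v=\frac1{z-z_0}-\frac{h(z)}{h'(z_0)(z-z_0)^2}.
\end{equation}
The derivative of the right side at $z_0$ is $-h'''(z_0)/(6h'(z_0))$, which gives the claimed value of $\kappa$.

\section{Construction of the stars}
\label{app:stars}

In each construction the center starts on a simple cycle $\Gamma$ of length $g\geq2$, and $G$ and $V$ are indexed by $\Gamma$. The center may be \emph{killed}, which means that it leaves $\Gamma$ for good; the killing rate is included in the diagonal of $G$. All rates along $\Gamma$ will be nonzero. A zero entry of an eigenvector of $G$ would then propagate around the cycle, so all entries of $\pi$ and $v$ are nonzero. We take for $\bra\alpha$ any state of $\Gamma$.

Leaf $j$ has an initial vector $\ell_j$ and a second vector $\ell^*$. Let $\ell_S$ be the tensor product of the $\ell_j$ for $j\in S$ and of $\ell^*$ for $j\notin S$. We arrange that, for every row vector $\bra y$ on $\Gamma$,
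\begin{equation}\label{eq:star}
(\bra y\otimes\ell_S)L=\bra y\big[G-\lambda(S)V-\mu(S)-M\omega\big]\otimes\ell_S+\sum_{j\in S}\bra y\otimes\ell_{S\setminus j}+\text{killed terms},
\end{equation}
with $\omega\in\{0,1\}$. Iterating this identity in the resolvent shows that the Laplace transform, evaluated at $z-M\omega$, has the form \eqref{eq:F}.

\subsection{Driven cycles}
\label{app:driven}

Let $a\xrightarrow{c}b$ be a driven cycle, and let $C$ be the class of $a$. Since $c$ is not isolated, there is a transition $c_1\to c_2$ with $c\in\{c_1,c_2\}$. Leaf $j$ performs it at rate $\mu_j$. We take $\ell_j=\bra{c_1}/\mu_j$ and $\ell^*=\bra{c_2}$. The leaf induces $a\to b$ at the center at rate $\lambda_j$ if $c=c_1$, and at rate $-\lambda_j$ if $c=c_2$. Since $\lambda(S_0)=0$, the total induced rate is $\lambda(S)$ in both cases. This gives Eq.~\eqref{eq:star} with $\omega=0$, for the following choices of $G$ and $V$.

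\emph{Case $b\notin C$.} Take any simple cycle through $a$, with unit rates. The induced reaction kills the center, so $V=\ket a\bra a$. Then $Q=(z+1)^{g-1}$ and $h=z+1-(z+1)^{1-g}$, and $z_0=0$ is resonant.

\emph{Case $b\in C$.} Take a simple cycle that contains the transition $a\to b$. Give this transition a rate $\rho$ and the others unit rates. Now $V=\ket a(\bra a-\bra b)$. If $g\ge3$, then
\begin{equation}
h=\rho+z+\frac{z}{(z+1)^{g-1}-1}.
\end{equation}
If $g=2$, we also kill the center at rate one in one of the two states. When some transition leaves $\{a,b\}$, we use that transition. Otherwise $C=\{a,b\}$, and since $C$ is not passive, $a$ or $b$ is the catalyst of some reaction. We then attach an \emph{observer} in the source state of that reaction, let the center act on it at rate one, and count its jump as the killing. Depending on whether the killing occurs in $a$ or in $b$,
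\begin{equation}
h=\rho+\frac{(z+1)^2}{z}\qquad\text{or}\qquad h=\rho+\frac{z(z+2)}{z+1}.
\end{equation}
None of these three functions is a polynomial. We can therefore choose a rational $z_0>0$ at which $Q$, $h'$ and $h'''$ are nonzero. We then choose $\rho<0$ so that $h(z_0)=0$.

Without an observer, we use the marginal of the center in state $a$, so $\ket{\chi_\emptyset}=\ket a$. With an observer, we use the marginal of the observer in its initial state, so $\ket{\chi_\emptyset}=\ket\one$, the vector of ones. In that case $z_0\langle\pi|\one\rangle=\bra\pi G\ket\one$ is minus the entry of $\pi$ at the killing state, which is nonzero. In both cases $\chi_S=\chi_\emptyset\prod_{j\in S}\mu_j^{-1}$ is constant in $z$. The requirements of Sec.~\ref{sec:resonance} are met.

\subsection{Timed echoes}

Let $a\xrightarrow{c}b$ and $e\xrightarrow{d}f$ be a timed echo. We may assume that the model has no driven cycle. Neither $c$ nor $d$ is isolated. Since $a$ reaches the catalyst $d$, a cyclic class containing $a$ would not be passive, so $a$ lies on no cycle. The class of $c$ is not passive either, so it does not contain $e$.

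\emph{The center.} Take a simple cycle $\Gamma$ through $c$, with unit rates, and a shortest path from $\Gamma$ to $e$. Give the first transition of the path the rate $\rho=2^{g-1}-1/2$, and the others unit rates. Every leaf acts on the center through $e\xrightarrow{d}f$ at rate 2. The state $f$ is not on $\Gamma$. If it is on the path, then $e$ lies in a cyclic class, which must be passive. In that case $f$ immediately precedes $e$ on the path. We use the marginal of the center in state $e$.

Let $V=\ket c\bra c$, and let $q_x\ge1$ be the total rate out of $x\in\Gamma$. Then
\begin{equation}
Q=\prod_{x\neq c}(z+q_x),\qquad h=z+q_c-\prod_{x\ne c}(z+q_x)^{-1}.
\end{equation}
At $z_0=-1/2$ we have $h=0$ by the choice of $\rho$, while $Q$, $h'$ and $h'''$ are positive. So the triple is resonant.

\emph{The leaves.} Each leaf uses $a$, $b$ and a third state $b'$, with one transition besides $a\to b$.
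\begin{itemize}
\item If (ii) fails, then $d\in\{a,b\}$, and (i) gives a transition $b'\to a$.
\item If (ii) holds and $d=b$, there is a transition $a\to b'$ or $b\to b'$.
\item If (ii) holds and $d\ne b$, put $b'=d$ and take a shortest path from $\{a,b\}$ to $d$. By Lemma~\ref{lem:fast} we may make all its transitions after the first instantaneous. The path then acts as one transition $a\to b'$ or $b\to b'$.
\end{itemize}
Let $\iota$ be the indicator that the center is in $c$. We choose the following rates and vectors.
\begin{center}
\begin{tabular}{c|c|c|c|c|c}
transition & its rate & rate of $a\to b$ & $\ell_j$ & $\ell^*$ & $\omega$\\ \hline
$b'\to a$ & $\mu_j$ & $-\lambda_j\iota$ & $(\bra{b'}-\bra b)/\mu_j$ & $\bra a-\bra b$ & 0\\
$a\to b'$ & $\mu_j$ & $\lambda_j\iota$ & $(\bra a-\bra b)/\mu_j$ & $\bra{b'}-\bra b$ & 0\\
$b\to b'$ & $1$ & $1+\mu_j+\lambda_j\iota$ & $\bra a-\bra b$ & $\bra b-\bra{b'}$ & 1
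\end{tabular}
\end{center}
Let $H_j$ be the generator of the leaf. In the first row, $\ell_jH_j=-\mu_j\ell_j+\ell^*$ and $\ell^*H_j=\lambda_j\iota\,\ell^*$. In the other rows, $\ell_jH_j=-(\omega+\mu_j+\lambda_j\iota)\ell_j+\ell^*$ and $\ell^*H_j=-\omega\ell^*$. Together with $\lambda(S_0)=0$, these identities give Eq.~\eqref{eq:star}. In every row, $d$ is one of the two states that occur in $\ell^*$.

\emph{The return signal.} Here $\ket{\chi_S(z)}=\rho\,\Xi_S(z)\ket{x^*}$, where $x^*$ is the state at which the path leaves $\Gamma$. The function $\Xi_S(z)$ is the Laplace transform at $z-M\omega$ of the marginal of $e$, when the center starts in the next state of the path and the leaves start in $\ell_S$.

From then on $\iota=0$, and each leaf jumps at most twice. For a fixed configuration of the leaves, the generator of the center has integer eigenvalues of size $O(M)$. The total exit rate of the leaves is $\mu(S')$ plus an integer of size $O(M)$, for some set $S'$. So the poles of $\Xi_S$ have multiplicity $O(M)$ and lie at points $k-\mu(S')$, with $k$ an integer of size $O(M)$. This gives a common denominator of polynomial degree. For small $\delta$, none of the poles is at $z_0=-1/2$.

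It remains to evaluate $\Xi_\emptyset$. While the center is outside $e$, each leaf vector $\ell^*$ only decays at rate $\omega$, which the shift of $z$ removes. If the center survives in $e$ for a time $s$, each leaf contributes
\begin{equation}
\psi(s)=e^{\omega s}\,\ell^*e^{s(H_j-2\ket d\bra d)}\ket\one .
\end{equation}
This equals $\pm(e^{-2s}-1)$ in the first two rows. In the third row it equals $\frac23(e^{-2s}-e^{s})$ for $d=b$, and $2(1-e^{-s})$ for $d=b'$. Thus $\psi=\psi_0(e^{-ps}-e^{-qs})$, with $\psi_0\ne0$ and integers $p\ne q$. The Laplace transform of $\psi^M$ is
\begin{equation}
\Xi(z)=\frac{M!\,\psi_0^M(q-p)^M}{\prod_{k=0}^M[z+(M-k)p+kq]} .
\end{equation}
Let the path have $r$ intermediate states. If $f$ is not among them, then $\Xi_\emptyset=(z+1)^{-r}\,\Xi(z)$. If it is, then after the center arrives at $f$ its probability of being in $e$ obeys $\dot P=1-(1+2k)P$, where $k$ is the current number of leaves in $d$. Solving this equation gives $\Xi_\emptyset=(z+1)^{1-r}z^{-1}\,\Xi(z+1)$. Both expressions are nonzero at $z_0$. This completes the proof of Theorem~\ref{thm:main}.

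\section{Hardness of two-state models with uniform rates}
\label{app:two}

Assume that none of the three solvable cases of Theorem~\ref{thm:two} applies.

\emph{Expansion in histories.} We use an algebraic duality of the kind studied in \cite{Holley}. Put $p=(\alpha_1-\alpha_0)/\Delta$ and $\xi_i=\sigma_i-p$, so that $\xi_i^2=p(1-p)+(1-2p)\xi_i$. Equation~\eqref{eq:Lsigma} becomes
\begin{equation}
L\xi_i=\gamma+\gamma'd_i-[\alpha+\beta+(\alpha_0+\beta_0+p\Delta)d_i]\,\xi_i-\Delta\,\xi_i\sum_{j\in\partial i}\xi_j ,
\end{equation}
where $\gamma=\alpha-p(\alpha+\beta)$ and $\gamma'=\alpha_0-p(\alpha_0+\beta_0)$. For a set $Y$ of \emph{active} nodes put $\xi_Y=\prod_{i\in Y}\xi_i$. Then $L\xi_Y=\sum_{i\in Y}\xi_{Y\setminus i}L\xi_i$, so $L$ acts on $Y$ by the following moves:
\begin{itemize}
\item an active node activates an inactive neighbor (a birth), with weight $-\Delta$;
\item an active node $i$ dies, with weight $\gamma+\gamma'd_i$;
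\item an active node kills an active neighbor, with weight $\gamma''=-\Delta p(1-p)$;
\item an idle move occurs at an active node $i$, or at an ordered pair of active neighbors, with weight $O(1+d_i)$ or $O(1)$ respectively.
\end{itemize}
The numbers $\gamma,\gamma',\gamma''$ are not all zero. Otherwise either $p=0$ and $\alpha=\alpha_0=\alpha_1=0$, or $p=1$ and $\beta=\beta_0=\beta_1=0$.

With $\phi=\xi_o$, the number $\mathcal M_k/k!$ is a sum over histories of $k$ moves from $Y=\{o\}$, integrated over ordered times in $[0,1]$. A node contributes a further factor $\ell_i(\xi)$ if it ends active, and $\ell_i(\one)$ otherwise. By Lemma~\ref{lem:signs}, the pair $(\ell_i(\one),\ell_i(\xi))$ can be chosen freely.

\emph{The tree.} Let $A$ be an $n\times n$ matrix of zeros and ones. By adding an identity block we may take $n$ even and large. The root $o$ has the pair $(1,1)$. It has $M$ children called \emph{probes}, with the pair $(0,-1/\Delta)$. It may also have \emph{dummy} children, with the pair $(1,0)$. Each probe has $r$ leaves, with pairs $(y_l,-uy'_l/\Delta)$, where $u$ is a variable. By interpolation in $u$ we can compute
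\begin{equation}
Z=\sum_{k=0}^{Mr}\ \text{coefficient of }u^k\text{ in }\frac{\mathcal M_{M+k+n}}{(M+k+n)!}.
\end{equation}
In a history that contributes to the $k$th term, all probes and exactly $k$ of their leaves end active. Call the first births of these $M+k$ nodes \emph{regular}. Exactly $n$ other moves remain, which we call \emph{extra}. Let $x(s)$ indicate that the root is active at time $s$. Every switch of $x$ is an extra move.

A node is \emph{touched} if it takes part in an extra move. The branch of a probe is touched if it contains a touched node. At most $n$ branches and $n$ leaves are touched. In an untouched branch $j$, the probe is born from the root at some time $s$, and each leaf is either born later or never. This branch contributes the factor
\begin{equation}\label{eq:probe}
\int_0^1x(s)\varphi_j(s)\,ds,\qquad \varphi_j(s)=\prod_{l\ \text{leaf of}\ j}[y_l+y'_l(1-s)] .
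\end{equation}
We may choose for $\varphi_j$ any rational polynomial of degree at most $r$. Indeed, $Z$ is a polynomial in the $y_l,y_l'$ of polynomial degree, with coefficients of polynomial bit length. Factorizations accurate to polynomially many bits \cite{Pan} therefore give $Z$ with negligible error.

Put $D=n^5$, $r=2D$ and $\eta=\exp[-D/(2n+2)^2]$. Divide $[0,1]$ into equal intervals $I_0,\dots,I_n$, with midpoints $c_0,\dots,c_n$. Define
\begin{equation}
g_q(s)=[1-(s-c_q)^2]^D,\qquad \tilde g_q(s)=(s-c_q)\,g_q(s).
\end{equation}
On $[0,1]$, both are at most $\eta$ in absolute value outside the interior of $I_q$. We take $\varphi_j=\Phi_j'$, with the following probes:
\begin{itemize}
\item for each $q=1,\dots,n$, there are $n+1$ \emph{guards} with $\Phi=(-1)^{q+1}g_q$, and one probe with $\Phi=(-1)^{q+1}\tilde g_q$;
\item for each row $i$ of $A$, there is one probe with $\Phi=\sum_q(-1)^{q+1}A_{iq}\tilde g_q$;
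\item there are $H$ \emph{boosters} with $\Phi=-(1-s)^D$.
\end{itemize}
We use $H=1,\dots,n+1$, so $M=O(n^2)$. The number of dummies is $\varepsilon H$, where $\varepsilon\in\{0,1\}$ is chosen below. Call an error \emph{negligible} if it is at most $\eta D^{O(n^2)}$, which is $e^{-\Omega(n^3)}$. If the root switches at times $s_1<s_2<\cdots$, then
\begin{equation}\label{eq:parts}
\int_0^1x\,\Phi'\,ds=\sum_q(-1)^{q+1}\Phi(s_q)+x(1)\Phi(1)-\Phi(0).
\end{equation}

\emph{Histories that miss an interval.} We show that the histories with no switch in some $I_q$, $q\ge1$, have a negligible sum. Fix the times and types of the extra moves and the nodes involved. In doing so, name a touched leaf only by its probe and its order of appearance. Fix also which touched leaves end active. There are $n^{O(n)}$ discrete choices, and these data determine $x$. Finally, fix the times of the regular births of the touched leaves and of the probes of touched branches.

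Suppose that the probe of a touched branch is active for a total time $\tau$. Each of its untouched leaves contributes $y_l+y_l'\tau$. Let $k_0$ of its touched leaves end inactive and $k_1$ end active. Summing over their identities gives
\begin{equation}
\partial_{\upsilon}^{k_0}\partial_\tau^{k_1}\prod_l(y_l\upsilon+y'_l\tau)\Big|_{\upsilon=1}.
\end{equation}
On a homogeneous polynomial of degree $r'$, the operator $\partial_\upsilon$ at $\upsilon=1$ equals $r'-\tau\partial_\tau$. Markov's inequality for polynomials states that $\|P'\|\le2r^2\|P\|$ for degree at most $r$, in the supremum norm on $[0,1]$. The expression above is therefore at most $(3r^2)^{k_0+k_1}\|\varphi_j\|$ in absolute value.

The weight of each extra move and each norm $\|\varphi_j\|$ is $D^{O(1)}$. At least one of the $n+1$ guards of $I_q$ has an untouched branch. By Eqs.~\eqref{eq:probe} and~\eqref{eq:parts}, it contributes a factor of size at most $(n+2)\eta$. All fixed times range over $[0,1]$, so the total is negligible.

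\emph{The remaining histories.} Now the root switches once in each $I_q$, $q\geq1$, at a time $s_q$, and there is no other extra move. Each probe is born once, with density $x\varphi_j$. Let $\nu_q$ be the number of probes born before $s_q$. Summed over its possible causes, the $q$th switch has weight
\begin{equation}
\gamma+\gamma'd_o+\gamma''\nu_q\quad(q\text{ odd}),\qquad\qquad-\Delta\nu_q\quad(q\text{ even}).
\end{equation}
For a booster, $\varphi$ is a probability density with mass at most $\eta$ outside $I_0$, and $x=1$ on $I_0$. Up to a negligible error, the boosters and dummies therefore only add $H$ to each $\nu_q$ and $(1+\varepsilon)H$ to $d_o$. Hence $Z$ is, up to a negligible error, a polynomial in $H$ of degree at most $n$. Interpolation at $H=1,\dots,n+1$ gives its coefficients with negligible error.

If $(\gamma',\gamma'')\ne(0,0)$, choose $\varepsilon$ so that $\bar\gamma=(1+\varepsilon)\gamma'+\gamma''$ is nonzero, and take the coefficient of $H^n$. Otherwise put $\bar\gamma=\gamma\ne0$, and take the coefficient of $H^{n/2}$. In either case, the switches contribute the constant $(-\Delta\bar\gamma)^{n/2}$, whatever the birth times of the other probes. Those times can now be integrated separately. By Eq.~\eqref{eq:parts}, the coefficient equals, up to a negligible error,
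\begin{equation}
(-\Delta\bar\gamma)^{n/2}\int_{I_1\times\dots\times I_n}\prod_{q=1}^ng_q(s_q)^{n+1}\tilde g_q(s_q)\ \prod_{i=1}^n\sum_{q=1}^nA_{iq}\tilde g_q(s_q)\ ds_1\cdots ds_n .
\end{equation}
The function $g_q$ is even about $c_q$, and $\tilde g_q$ is odd. When the product over the $n$ rows is expanded, each of the $n$ columns must be chosen an odd number of times, and hence exactly once. The integral is thus $\zeta^n\per A$, where
\begin{equation}
\zeta=\int_{|y|\le1/(2n+2)}y^2(1-y^2)^{D(n+3)}\,dy\ \ge\ \frac1{3D^3}.
\end{equation}
The lower bound comes from the range $|y|\le1/D$. The prefactor $(-\Delta\bar\gamma)^{n/2}\zeta^n$ is a known rational number of absolute value at least $e^{-O(n\log n)}$. Dividing by it and rounding gives $\per A$. This proves Theorem~\ref{thm:two}.

\begin{thebibliography}{99}
\bibitem{Neri} I. Neri and D. Boll\'e, J. Stat. Mech. P08009 (2009).
\bibitem{Kanoria} Y. Kanoria and A. Montanari, Ann. Appl. Probab. \textbf{21}, 1694 (2011).
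\bibitem{Ohta} H. Ohta and S. Sasa, Europhys. Lett. \textbf{90}, 27008 (2010).
\bibitem{Karrer} B. Karrer and M. E. J. Newman, Phys. Rev. E \textbf{82}, 016101 (2010).
\bibitem{Sharkey} K. J. Sharkey, I. Z. Kiss, R. R. Wilkinson, and P. L. Simon, Bull. Math. Biol. \textbf{77}, 614 (2015).
\bibitem{Cocomello} J. Cocomello and K. Ramanan, \emph{Exact description of limiting SIR and SEIR dynamics on locally tree-like graphs}, arXiv:2309.08829.
\bibitem{Altarelli} F. Altarelli, A. Braunstein, L. Dall'Asta, and R. Zecchina, Phys. Rev. E \textbf{87}, 062115 (2013).
\bibitem{LMZ} A. Y. Lokhov, M. M\'ezard, and L. Zdeborov\'a, \emph{Dynamic message-passing equations for models with unidirectional dynamics}, Phys. Rev. E \textbf{91}, 012811 (2015), arXiv:1407.1255.
\bibitem{Shrestha} M. Shrestha, S. V. Scarpino, and C. Moore, Phys. Rev. E \textbf{92}, 022821 (2015).
\bibitem{Mann} P. Mann and S. Dobson, \emph{Space-time message passing for endemic diseases}, arXiv:2608.08343.
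\bibitem{Barthel} T. Barthel, C. De Bacco, and S. Franz, Phys. Rev. E \textbf{97}, 010104 (2018).
\bibitem{Crotti} S. Crotti and A. Braunstein, Proc. Natl. Acad. Sci. USA \textbf{120}, e2307935120 (2023).
\bibitem{Shapiro} M. Shapiro and E. Delgado-Eckert, \emph{Finding an individual's probability of infection in an SIR network is NP-hard}, arXiv:1001.0595.
\bibitem{Rosenkrantz} D. J. Rosenkrantz, A. Vullikanti, S. S. Ravi, R. E. Stearns, S. Levin, H. V. Poor, and M. V. Marathe, \emph{Fundamental limitations on efficiently forecasting certain epidemic measures in network models}, Proc. Natl. Acad. Sci. USA \textbf{119} (2022).
\bibitem{Ascone} R. Ascone, P. Montealegre, and M. R\'ios-Wilson, \emph{Is probability harder than possibility? Complexity dichotomies in bootstrap percolation}, arXiv:2612.02322.
\bibitem{Sturlaugson} L. Sturlaugson and J. W. Sheppard, \emph{Inference complexity in continuous time Bayesian networks}, in Proc. UAI (2014).
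\bibitem{Provan} J. S. Provan, SIAM J. Comput. \textbf{15}, 694 (1986).
\bibitem{Singliar} T. \v{S}ingliar and D. H. Dash, \emph{Efficient inference in persistent dynamic Bayesian networks}, in Proc. UAI (2008), arXiv:1206.3289.
\bibitem{Valiant1} L. G. Valiant, Theor. Comput. Sci. \textbf{8}, 189 (1979).
\bibitem{Valiant2} L. G. Valiant, SIAM J. Comput. \textbf{8}, 410 (1979).
\bibitem{Pan} V. Y. Pan, J. Symbolic Comput. \textbf{33}, 701 (2002).
\bibitem{Dell} H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahl\'en, ACM Trans. Algorithms \textbf{10}, 21 (2014).
\bibitem{GJ} M. R. Garey and D. S. Johnson, \emph{Computers and Intractability} (Freeman, 1979).
\bibitem{Holley} R. Holley and D. W. Stroock, Adv. Math. \textbf{32}, 149 (1979).
\end{thebibliography}

\end{document}
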